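\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CO}{\mathcal{O}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bj}{\boldsymbol{j}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\ov}{\overline}
\newcommand{\T}{\mathrm{T}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{The Maximum Number of Eigenvalues of Conjugate Partial-Symmetric Tensors and of KKT Points in Complex Polynomial Optimization}
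\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we determine how many C-eigenvalues a conjugate partial-symmetric tensor can have. In dimension $n$ and order $2d$ the maximum is exactly
$\sum_{r=0}^{n-1}\sum_{i=0}^r\binom ri^2d^{2i}(d-1)^{2r-2i}$.
This is also the generic number of solutions when the conjugate variables are treated as independent unknowns. More generally, we find the maximum number of nondegenerate KKT points of a real-valued symmetric conjugate form on a product of complex spheres, under any number of equality constraints of the same kind and of any positive degrees. It always equals the complex count. The main step is a construction of Hermitian matrices for which all the polar degrees of the rank-one matrices are realized by real points. Finally, we discuss applications to rank-one approximation, complex quadratic optimization, and the separability eigenvalues of quantum observables.
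\end{abstract}

\section{Introduction}

In this paper we count the eigenvalues of the higher order analogues of Hermitian matrices. Jiang, Li and Zhang~\cite{JLZ} identified these analogues as the conjugate partial-symmetric (CPS) tensors, which represent the real-valued forms of degree $d$ in $\bx\in\C^n$ and degree $d$ in $\ov\bx$. They defined the C-eigenvalues of such a tensor and showed that these are the critical values of the form on the unit sphere. For $d=1$ there are at most $n$ of them, and usually exactly $n$. This leads to a basic question: {\em How many eigenvalues can a CPS tensor have?}

For real symmetric tensors the answer came in two stages. Cartwright and Sturmfels~\cite{CS} counted the complex solutions of the eigenvalue equations. Abo, Seigal and Sturmfels~\cite{ASS} asked whether all these solutions can be real and proved it in dimension three, and Kozhasov~\cite{Koz} proved it in general. These results do not settle the complex case. Splitting $\bx$ into real and imaginary parts gives the upper bound $((2d-1)^{2n}-1)/(2d-2)$ for $d\ge2$, but it ignores the invariance under $\bx\mapsto e^{\ii\theta}\bx$. The exception is $n=2$, where $\CP^1$ is a sphere and Kozhasov's forms give $2(d^2-d+1)$ critical points.

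Complex solution counts are also known for singular vectors~\cite{FO} and for constrained polynomial optimization~\cite{NR}. Such counts need not be attained by real solutions; an example is given by Salizzoni, Sodomaco and Weigert~\cite{SSW}. Conjugate variables can cause a large loss. For a rational function $R$ of degree $k\ge2$, the equation $\ov z=R(z)$ has complex count $k^2+1$, yet Khavinson and Neumann~\cite{KN} proved that it has at most $5k-5$ solutions. So there is a second question: {\em Is the complex count ever too large for optimization over complex spheres with real-valued symmetric conjugate forms?}

We answer both questions. The maximum number of C-eigenvalues is
\begin{equation}\label{eq:M}
M(n,d):=\sum_{r=0}^{n-1}\sum_{i=0}^r\binom ri^2d^{2i}(d-1)^{2r-2i}.
\end{equation}
For quartic forms and $n=2,3,4,5$ this gives $6,39,284,2205$. Moreover, the complex count of KKT points is attained for any number of vector variables, any number of equality constraints, and all positive degrees.

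The upper bounds come from a standard computation with logarithmic differential forms, as in~\cite{CHKS}. The difficulty is to attain them. For quadratic forms we degenerate one constraint at a time, an idea borrowed from Sottile's work on the real Schubert calculus~\cite{Sot}. Here the degenerations lead to spaces of vectors with some real and some complex coordinates. Critical points are born in pairs at the singularities of the degenerate constraints, and a sign argument keeps all the pairs real at once. To pass to higher degrees we use Viro's patchworking, in the manner of Sturmfels~\cite{Stu} and Shustin~\cite{Shu}.

The paper proceeds as follows. Section~\ref{sec:prep} fixes the notation and the counting numbers. Section~\ref{sec:main} states the two main theorems and proves the upper bounds. Section~\ref{sec:quad} constructs the extremal quadratic forms, and Section~\ref{sec:high} extends the construction to all degrees. Applications are given in Section~\ref{sec:app}, and Section~\ref{sec:con} concludes.

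\section{Preparation}\label{sec:prep}

We write $[\mathfrak m]\Phi$ for the coefficient of a monomial $\mathfrak m$ in a power series $\Phi$, and $\RP(V)$ for the space of lines in a real vector space $V$. Forms are regarded as functions on projective spaces by evaluating them at unit vectors.

\subsection{Conjugate forms and their KKT points}

A tensor $\F\in\C^{n^{2d}}$ is CPS if it is symmetric in its first $d$ indices and in its last $d$ indices, and exchanging the two groups conjugates its entries. A number $\lambda$ is a C-eigenvalue of $\F$ if
\[
\F(\bullet,\underbrace{\ov\bx,\dots,\ov\bx}_{d-1},\underbrace{\bx,\dots,\bx}_d)=\lambda\bx
\quad\text{for some $\bx$ with }\|\bx\|=1.
\]
We use two facts from~\cite[Sections 3 and 4]{JLZ}. First, $f(\bx)=\F(\ov\bx,\dots,\ov\bx,\bx,\dots,\bx)$ gives a bijection between CPS tensors and real-valued forms of degree $d$ in each of $\bx$ and $\ov\bx$. Second, the C-eigenvalues are the critical values of $f$ on $\CP^{n-1}$.

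More generally, let $f_0,\dots,f_m$ be real-valued forms in $\bx^k\in\C^{n_k}$, $k=1,\dots,K$, where $f_i$ has degree $d_{ik}\ge1$ in each of $\bx^k$ and $\ov{\bx^k}$. We consider the model
\[
(P)\qquad \max\ f_0\quad\text{s.t.}\quad f_1=\dots=f_m=0,\quad \|\bx^1\|=\dots=\|\bx^K\|=1,
\]
which is a problem on $X=\CP^{n_1-1}\times\dots\times\CP^{n_K-1}$.

\begin{definition}
Let $f_0,\dots,f_m$ be smooth functions on a manifold $X$. A nondegenerate KKT point of $f_0$ subject to $f_1=\dots=f_m=0$ is a critical point of $f_0+\sum_{i=1}^m\mu_if_i$ on $X\times\R^m$ with nonsingular Hessian.
\end{definition}

Equivalently, the constraints vanish and have independent differentials at the point, and $f_0$ has a nondegenerate critical point there on the feasible set. The multipliers are then unique. By the implicit function theorem, such points persist under small perturbations.

\subsection{The counting numbers}

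Put $H_k=h_k+h_k'$, $D_i=\sum_kd_{ik}H_k$, and
\[
\Psi=\frac{D_1\cdots D_m}{(1-D_0)(1-D_1)\cdots(1-D_m)}.
\]
The number attached to the dimensions and degrees of $(P)$ is
\begin{equation}\label{eq:CM}
\CM:=\Big[\prod_k(h_kh_k')^{n_k-1}\Big]\ \Psi\prod_k\frac{(1-h_k)^{n_k}(1-h_k')^{n_k}}{1-H_k}.
\end{equation}
Let $p_j(n)$ be its value for $K=1$, $n_1=n$, $m=j$ and all $d_{i1}=1$, that is, for $\Psi=H^j/(1-H)^{j+1}$. It vanishes for $j>2n-2$. These numbers are the polar degrees of the variety of rank-one $n\times n$ matrices. For $\bj=(j_1,\dots,j_K)$, regard the $H_k$ as independent variables and put
\[
\kappa(\bj):=[H_1^{j_1}\cdots H_K^{j_K}]\ \Psi\prod_k(1-H_k)^{j_k}.
\]

\begin{lemma}\label{lem:numbers}
(i) $\CM=\sum_{\bj}\kappa(\bj)\prod_kp_{j_k}(n_k)$.\\
(ii) For $K=1$, $m=0$ and degree $d$, we have $\CM=M(n,d)=\sum_jp_j(n)(d-1)^j$. Moreover,
\begin{equation}\label{eq:gen}
\sum_{n\ge1}\sum_{j\ge0}p_j(n)z^jt^{n-1}=(1-t)^{-3/2}\big(1-(2z+1)^2t\big)^{-1/2}.
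\end{equation}
\end{lemma}

\begin{proof}
(i) Both sides are linear in the power series $\Psi(H_1,\dots,H_K)$, so it suffices to take $\Psi=\prod_kH_k^{i_k}/(1-H_k)^{i_k+1}$. The claim then follows from $[H^{j-i}](1-H)^{j-i-1}=\delta_{ij}$.

(ii) Here $\kappa(j)=(d-1)^j$. Write \eqref{eq:CM} as a residue and substitute $h=u/(1+u)$ and $h'=v/(1+v)$. With $z=d-1$ this gives
\[
\CM=[(uv)^{n-1}]\ \frac1{1-uv}\cdot\frac1{(1-zu)(1-zv)-d^2uv}.
\]
The coefficient of $(uv)^r$ in the last factor is $\sum_i\binom ri^2d^{2i}z^{2r-2i}$, so $\CM=M(n,d)$. Formula \eqref{eq:gen} follows from the generating function of the Legendre polynomials,
\[
\sum_rt^r\sum_i\binom ri^2d^{2i}z^{2r-2i}=\big((1-(d-z)^2t)(1-(d+z)^2t)\big)^{-1/2}.\qedhere
\]
\end{proof}

\section{The maximum number of eigenvalues and KKT points}\label{sec:main}

Our main results are the following.

\begin{theorem}\label{thm:eig}
Every CPS tensor in $\C^{n^{2d}}$ has at most $M(n,d)$ distinct C-eigenvalues. For all $n,d\ge1$, there is a nonempty open set of CPS tensors with exactly $M(n,d)$ distinct C-eigenvalues.
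\end{theorem}

\begin{theorem}\label{thm:kkt}
For all $K$, $m$, $n_k$ and $d_{ik}\ge1$, the maximum number of nondegenerate KKT points of $(P)$ on $X$ is exactly $\CM$.
\end{theorem}

Let us first prove the upper bound in Theorem~\ref{thm:kkt}. Replace $\ov{\bx^k}$ by an independent vector $\by^k$, and put
\[
Y=\prod_k(\CP^{n_k-1}\times\CP^{n_k-1}),\qquad q_k=(\by^k)^{\T}\bx^k,\qquad I=\{q_1\cdots q_K=0\}.
\]
Then $I$ is a simple normal crossing divisor and $X$ is the real locus of $Y\setminus I$. Read $h_k,h'_k$ as the hyperplane classes. The last product in \eqref{eq:CM} is the total Chern class of $\Omega^1_Y(\log I)$.

For $K=1$, the bundle $\Omega^1_Y(\log I)\otimes\CO(H)$ is generated by the sections $q\,\mathrm d(A/q)$ with $A$ bilinear. Indeed, bilinear forms realize every $1$-jet at every point, which proves the claim off $I$. At a point of $I$ take coordinates with $w_1=q$. In the frame $\mathrm dw_1/w_1,\mathrm dw_2,\dots$ the section has the value $(-A,\partial_2A,\dots)$, which is again arbitrary. Taking direct sums and using $d_{0k}\ge1$, we see that $\Omega_Y^1(\log I)\otimes\CO(D_0)$ is globally generated for every $K$.

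A nondegenerate KKT point of $(P)$ is also one for the holomorphic functions $f_i/\prod_kq_k^{d_{ik}}$ on $Y\setminus I$, and it persists under complex perturbations of the $f_i$. By Bertini's theorem we may therefore assume that $W=\{f_1=\dots=f_m=0\}$ is smooth and transversal to all strata of $I$. The differential of the objective gives a section of the globally generated bundle
\[
\mathcal E=\Omega_W^1(\log I)\otimes\CO(D_0),
\]
and the points to be counted are simple zeros of it. Simple zeros persist, and a general section has $\int_Wc_{\rm top}(\mathcal E)$ zeros. By the conormal sequence,
\[
\int_Wc_{\rm top}(\mathcal E)=\int_W\frac{c(\Omega_W^1(\log I))}{1-D_0}=\int_Yc(\Omega^1_Y(\log I))\,\Psi=\CM .
\]

The upper bound in Theorem~\ref{thm:eig} also covers degenerate tensors. It is clear for $d=1$. For $d\ge2$ we have $W=Y$, and $\mathcal E$ is a globally generated bundle twisted by the ample class $(d-1)H$. For such a bundle, every irreducible component of the zero scheme of any section contributes a positive integer to $\int_Y c_{\rm top}(\mathcal E)$, and there are no negative contributions~\cite[Theorem~12.2(b)]{Ful}. Hence there are at most $M(n,d)$ components. The function $f/q^d$ is constant on the part of each component outside $I$, and every C-eigenvalue is one of these constants.

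\section{Hermitian quadratic forms with the maximum number of KKT points}\label{sec:quad}

The lower bounds rest on the following result, which attains all the numbers $p_j(n)$ with a single sequence of matrices.

\begin{theorem}\label{thm:flag}
There are Hermitian quadratic forms $A_1,\dots,A_{2n-1}$ on $\C^n$ such that, for every $0\le j\le 2n-2$, the function $A_{j+1}$ has $p_j(n)$ nondegenerate KKT points on $\CP^{n-1}$ subject to $A_1=\dots=A_j=0$. Moreover, $A_{j+1}\neq0$ at these points.
\end{theorem}

\subsection{Constraints with a dominant quadratic term}

Let $\CL,B,Q$ be smooth functions on a manifold, and let $\Sigma$ be a submanifold, possibly empty. Assume that near each point of $\Sigma$ there are coordinates $(w,y)$ with $\Sigma=\{w=0\}$ and $Q=\frac12w^{\T}Gw$, where $G$ is symmetric and nonsingular.

\begin{lemma}\label{lem:pert}
For large $|c|$, the function $\CL$ subject to $cQ+B=0$ has the following nondegenerate KKT points, which tend to $y_0$ as $|c|\to\infty$:\\
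(i) one, if $Q(y_0)=0$, $\mathrm dQ(y_0)\ne0$, and $y_0$ is a nondegenerate critical point of $\CL$ on $\{Q=0\}$;\\
(ii) two, if $y_0$ is a nondegenerate critical point of $\CL|_\Sigma$ and $c\,B(y_0)\,g^{\T}G^{-1}g<0$, where $g=\nabla_w\CL(y_0)$;\\
(iii) one, if $y_0$ is a nondegenerate KKT point of $\CL|_\Sigma$ subject to $B=0$, with nonzero multiplier.
\end{lemma}

\begin{proof}
For (i), write the constraint as $Q+B/c=0$. Near $\Sigma$ the KKT equations are
\[
\nabla_y\CL+\nu\nabla_yB=0,\qquad \nabla_w\CL+\nu\nabla_wB+c\nu Gw=0,\qquad \tfrac c2w^{\T}Gw+B=0 .
\]
For (ii), we may assume $c=\delta^{-2}>0$, after changing the signs of both $c$ and $Q$ if necessary. Put $w=\delta\omega$ and $\nu=\delta\eta$. At $\delta=0$ the equations become
\[
\nabla_y\CL=0,\qquad \nabla_w\CL+\eta G\omega=0,\qquad \tfrac12\omega^{\T}G\omega+B=0 .
\]
They have the two real solutions $y=y_0$, $\omega=-G^{-1}g/\eta$, $\eta^2=-g^{\T}G^{-1}g/(2B(y_0))$. The Jacobian is block triangular, and it is nonsingular because $\eta\ne0$ and $\omega^{\T}G\omega\neq0$.

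For (iii), put $w=\omega/c$. At $1/c=0$ the first and third equations are the KKT equations on $\Sigma$. The second determines $\omega$, since $\nu G$ is nonsingular. The Jacobian is again block triangular and nonsingular. In both cases the implicit function theorem finishes the proof.
\end{proof}

\subsection{Partially real vectors}

Write $x_i=a_i+\ii b_i$. For a pair $\sigma=(r,l)$ with $0\le r<l\le n$, let
\[
V_{r,l}=\{\bx\in\C^n:\ b_i=0\text{ for }i>r,\ \ a_i=0\text{ for }i>l\},
\qquad
X_{r,l}=\begin{cases}\RP(V_{r,l}),&r\le l-2,\\ \CP^{l-1},&r=l-1.\end{cases}
\]
Points of $X_\sigma$ are represented by unit vectors in $V_\sigma$. The representative is unique up to sign when $x_l\ne0$. The natural map $X_{r,l}\to\CP^{n-1}$ is an immersion at every $\bx\notin\C^r$, because then $\ii\bx\notin V_{r,l}$. For $r=l-1$ it is an embedding.

Define the Hermitian forms
\[
E_{0,l}=|x_l|^2,\qquad E_{r,l}=\im(x_r\ov{x_l})=b_ra_l-a_rb_l\quad(r\ge1).
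\]
On $V_\sigma$ we have $E_\sigma=uv$, where
\[
u=a_l,\qquad v=\begin{cases}b_r,&r\ge1,\\ a_l,&r=0.\end{cases}
\]
Order the pairs first by $l$ and then by $r$. The form $E_\sigma$ vanishes on $V_{\sigma'}$ for all earlier pairs $\sigma'$.

For $\sigma\ne(0,1)$, the function $Q=E_\sigma$ on $X_\sigma$ has the local shape required in Lemma~\ref{lem:pert} along a submanifold $X_\tau$. There are three cases.
\begin{center}
\begin{tabular}{|l|l|l|l|}
\hline
Case & $\tau$ & Coordinates $w$ & Smooth part of $\{Q=0\}$ comes from\\ \hline
A: $r=0$ & $(0,l-1)$ & $a_l$ & (empty)\\
B: $1\le r\le l-2$ & $(r-1,l-1)$ & $a_l,\ b_r$ & $X_{r-1,l}$ and $\RP(V_{r,l-1})$\\
C: $r=l-1\ge1$ & $(l-3,l-2)$ & $a_{l-1},b_{l-1},a_l,b_l$ & $X_{l-2,l}$\\ \hline
\end{tabular}
\end{center}
In Case C, the equation $Q=0$ says that a common phase makes $x_{l-1}$ and $x_l$ real. For $l=2$ in that case, $X_\tau$ is empty.

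\subsection{Construction of the forms}

For every pair $\sigma$ and all $1\le s\le t\le 2n-1$, we shall construct a finite set $Z(\sigma;s,t)$ of {\em marked points}. These are nondegenerate KKT points of $A_t$ on $X_\sigma$ subject to $A_s=\dots=A_{t-1}=0$. At a marked point let
\[
L=\sum_{i=s}^t\mu_iA_i\quad(\mu_t=1),\qquad \mu=\mu_s .
\]
We require that
\begin{equation}\label{eq:good}
\mu uv\ne0 .
\end{equation}
Put $Z(\sigma;s)=\bigsqcup_{t\ge s}Z(\sigma;s,t)$.

Start with all forms equal to zero. We go through the pairs $\sigma$ in order, and for each pair through $s=2n-1,\dots,1$. {\em Step $(\sigma,s)$} adds $cE_\sigma$ to $A_s$, with $|c|$ large, and creates $Z(\sigma;s)$. In Case A it first adds $c'\re(x_{l-1}\ov{x_l})$ to $A_s$, with $c'$ large. These additions do not affect the points marked before. Each step ends with an arbitrarily small perturbation of the forms. This is harmless, because everything achieved at any time amounts to finitely many open conditions.

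\paragraph{Signs.}
At a point of $Z((r,l);s)$ consider the following quantities, where subscripts on $L$ denote partial derivatives. Each is used only when the step in the last column exists. None depends on the sign of the representative.
\begin{center}
\begin{tabular}{|l|l|}
\hline
Quantity & Settled at step\\ \hline
$S_1=uv\,A_{s-1}$ & $((r,l),s-1)$\\
$S_2=\mu v\,L_{a_{l+1}}$ & $((r,l+1),s)$\\
$S_3=\mu u\,L_{b_{r+1}}$\quad (for $r\le l-2$) & $((r+1,l),s)$\\
$S_4=uv\,(L_{b_{l+1}}L_{a_{l+2}}-L_{a_{l+1}}L_{b_{l+2}})$\quad (for $r=l-1$) & $((l,l+2),s)$\\ \hline
\end{tabular}
\end{center}
We claim that, if the coefficients are large enough, {\em each $S_i$ has a constant nonzero sign on $Z((r,l);s)$ from the indicated step onwards}.

At that step the marked points and their multipliers are already fixed, and $S_i$ is an affine function of $c$. By direct differentiation the four slopes are
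\[
(uv)^2,\qquad(\mu v)^2,\qquad(\mu u)^2,\qquad u^2S_2 .
\]
For $S_2$ with $r=0$, the relevant coefficient is $c'$, and $c$ has no effect. The first three slopes are positive by \eqref{eq:good}. The last has constant sign because $S_2$ was settled earlier. So a coefficient of large absolute value, and of either sign, settles $S_i$.

Later additions do not change these values. Those made for the same pair affect only forms of smaller index. Those made for later pairs vanish on $V_{r,l}$, $V_{r,l+1}$ and $V_{r+1,l}$ in the cases of $S_1$, $S_2$ and $S_3$, respectively. In the case of $S_4$ they vanish on $\C^{l+2}$, except for $E_{l+1,l+2}$, whose gradient vanishes on $\C^l$. This proves the claim.

\paragraph{New points without constraints.}
We now carry out step $(\sigma,s)$. For $\sigma=(0,1)$ the space is a single point, which we mark for $t=s$ only. Otherwise let $B$ be the form $A_s$ just before $cE_\sigma$ is added.

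For $t=s$ we have a matrix eigenvalue problem, real symmetric in Cases A and B and Hermitian in Case C. The nonzero eigenvalues of $E_\sigma$ are simple, and its kernel corresponds to $X_\tau$. By induction $B$ has simple eigenvalues on this kernel. So $cE_\sigma+B$ has simple eigenvalues for large $|c|$, and we mark all its eigenvectors. Their number exceeds $|Z(\tau;s,s)|$ by one in Case A and by two in Cases B and C.

\paragraph{New points with constraints.}
For $t>s$ we apply Lemma~\ref{lem:pert} to
\[
\CL=A_t+\sum_{s<i<t}\mu_iA_i\ \text{ on }\ X_\sigma\times\R^{t-s-1},\qquad \Sigma=X_\tau\times\R^{t-s-1}.
\]
Part (iii) gives one point for each point of $Z(\tau;s,t)$.

For part (ii), take a point of $Z(\tau;s+1,t)$. Up to a positive factor, $B\,g^{\T}G^{-1}g$ equals
\[
A_sL_{a_l}^2,\qquad A_sL_{a_l}L_{b_r},\qquad A_s(L_{b_{l-1}}L_{a_l}-L_{a_{l-1}}L_{b_l})
\]
in Cases A, B and C. Its sign is that of $S_1S_2^2$, $S_1S_2S_3$ and $S_1S_4$, respectively. By the table, all these quantities were settled on $Z(\tau;s+1)$ before the present step. Hence one choice of the sign of $c$ gives two real points for {\em every} point of $Z(\tau;s+1,t)$ and every $t$. We make this choice.

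Part (i) gives one point for each point of $Z((r-1,l);s+1,t)$ and of $Z((r,l-1);s+1,t)$ in Case B. In Case C it gives one for each point of $Z((l-2,l);s+1,t)$. Condition \eqref{eq:good} ensures that these points lie in the smooth part of $\{Q=0\}$.

In Case B with $l=r+2$, part (i) gives further points. The component $\RP(V_{r,r+1})$ agrees with $X_{r,r+1}=\CP^r$ where $x_{r+1}\ne0$, but it contains a circle above each point of $\CP^{r-1}$. Take $y_0\in Z((r-1,r);s+1,t)$. Near the circle above it, use the coordinates $y$ on $\CP^{r-1}\times\R^{t-s-1}$, the phase $\theta$ of $x_r$, and $w=a_{r+1}$. By phase invariance,
\[
\CL=\CL_0(y)+w\big(L_{a_{r+1}}(y)\cos\theta-L_{b_{r+1}}(y)\sin\theta\big)+O(w^2).
\]
Since $S_2\ne0$ at $y_0$, the coefficient of $w$ at $y_0$ has exactly one zero $\theta_0$ modulo $\pi$. This zero is simple, and $\sin\theta_0\ne0$. Thus $(y_0,\theta_0,0)$ is a critical point with $b_r\ne0$. It is nondegenerate, because the only nonzero entry in the $\theta$-row of the Hessian is $\CL_{\theta w}$, and $\CL_0$ is nondegenerate at $y_0$. So we get one more point for each such $y_0$.

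For large $|c|$ all these points are distinct. The two points of a pair are distinct by construction, and otherwise the limits differ; note that $B\neq0$ in (ii) and $B=0$ in (iii). We mark all of them.

\paragraph{Restoring \eqref{eq:good}.}
The map $X_\sigma\to\CP^{n-1}$ is an immersion at every new point. This needs an argument only in Case B. There the limits have $a_l\ne0$ or $a_{l-1}\ne0$, except for the further points just described. Near those we have $B\ne0$ because $S_1\neq0$. The constraint then forces $Q\neq0$, and so $a_l\ne0$.

It follows that the differentials of Hermitian forms span the cotangent space of $X_\sigma$ at and near each new point. Consequently, a small perturbation moves the point and its multipliers to any prescribed nearby position: add multiples of $\|\bx\|^2$ to the constraints to make them vanish there, and add a small Hermitian form to the objective to cancel the gradient. Condition \eqref{eq:good} is open and dense, so we can impose it on the new points one after another. This completes the step.

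\subsection{Counting the marked points}

The size of $Z((r,l);s,t)$ depends only on $(r,l)$ and $j=t-s$. By the construction, it is the coefficient of $z^j$ in the polynomial $P_{r,l}$ defined as follows. With $\omega=2z+1$, $P_{-1,0}=0$ and $P_{0,1}=1$,
\begin{align}
P_{0,l}&=1+\omega P_{0,l-1}&&(l\ge2),\label{eq:A}\\
P_{r,l}&=2+z(P_{r-1,l}+\widetilde P_{r,l-1})+\omega P_{r-1,l-1}&&(1\le r\le l-2),\label{eq:B}\\
P_{l-1,l}&=2+zP_{l-2,l}+\omega P_{l-3,l-2}&&(l\ge2).\label{eq:C}
\end{align}
Here $\widetilde P_{r,r+1}=P_{r,r+1}+P_{r-1,r}$, and $\widetilde P_{r,l}=P_{r,l}$ otherwise. For example,
\[
P_{1,2}=2+2z+2z^2,\qquad P_{2,3}=3+6z+12z^2+12z^3+6z^4 .
\]

\begin{lemma}\label{lem:count}
$P_{n-1,n}=\sum_jp_j(n)z^j$.
\end{lemma}

\begin{proof}
Fix $z>0$, and let $t$ now be a formal variable. Put $C=\sum_{r\ge0}P_{r,r+1}t^r$ and $R_e=\sum_{r\ge0}\widetilde P_{r,r+e}t^r$, so that $R_1=(1+t)C$. Equations \eqref{eq:A}--\eqref{eq:C} give
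\begin{align}
ztR_2&=(1-\omega t^2)C-\frac{1+t}{1-t},\label{eq:R2}\\
(1-\omega t)R_e-ztR_{e+1}-zR_{e-1}&=\frac{1+t}{1-t}+(z+1)(1+\omega+\dots+\omega^{e-2})\qquad(e\ge2).\label{eq:Re}
\end{align}
Let $\xi=zt+O(t^2)$ solve $z\xi^2-(1-\omega t)\xi+zt=0$. Multiply \eqref{eq:Re} by $\xi^{e-1}$ and sum over $e\ge2$. All $R_e$ with $e\ge3$ cancel, and the left side becomes $ztR_2-z\xi R_1$. Together with \eqref{eq:R2}, this yields
\begin{equation}\label{eq:kernel}
\big(1-\omega t^2-z\xi(1+t)\big)\,C=\frac1{1-\xi}\left(\frac{1+t}{1-t}+\frac{(z+1)\xi}{1-\omega\xi}\right).
\end{equation}
Since $t=\xi(1-z\xi)/(z+\omega\xi)$, we have
\[
1-t=\frac{z(1+\xi)^2}{z+\omega\xi},\qquad 1-\omega^2t=\frac{z(1-\omega\xi)^2}{z+\omega\xi}.
\]
With $\Theta=(1-z\xi)(z+(3z+2)\xi)$, equation \eqref{eq:kernel} reads
\[
\frac{z(1+\xi)\Theta}{(z+\omega\xi)^2}\,C=\frac{\Theta}{z(1+\xi)^2(1-\omega\xi)}.
\]
Hence $C=(1-t)^{-3/2}(1-\omega^2t)^{-1/2}$, which is \eqref{eq:gen}.
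\end{proof}

Thus $Z((n-1,n);1,j+1)$ has $p_j(n)$ points. Finally, we add small multiples of $\|\bx\|^2$ to $A_1,A_2,\dots$ in turn, so that $A_{j+1}\ne0$ at these points. This proves Theorem~\ref{thm:flag}.

\section{Extending the construction to conjugate forms of all degrees}\label{sec:high}

We shall substitute the forms of Theorem~\ref{thm:flag} into suitable real forms. Put $N_k=2n_k-2$. Let $g_0,\dots,g_m$ be real forms in $\xi^k\in\R^{N_k+1}$, $k=1,\dots,K$, where $g_i$ has degree $d_{ik}$ in $\xi^k$. For $0\le j_k\le N_k$, let $g^{\bj}$ be the polynomial obtained from $g_0+\sum_i\mu_ig_i$ by setting
\[
\xi^k=(\xi^k_1,\dots,\xi^k_{j_k},1,0,\dots,0),\qquad k=1,\dots,K.
\]
Its variables are the $\mu_i$ and the remaining entries of the $\xi^k$.

\begin{proposition}\label{prop:real}
The forms $g_i$ can be chosen so that every $g^{\bj}$ has at least $\kappa(\bj)$ real nondegenerate critical points with nonzero critical values.
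\end{proposition}

\subsection{A triangulation of the Newton polytopes}

Let $\Delta_{\bj}$ be the Newton polytope of a general $g^{\bj}$. A lattice point $v$ of it consists of an index $i(v)\in\{0,\dots,m\}$, which stands for the exponent $0,e_1,\dots,e_m$ of $\mu$, and of exponents of the $\xi^k$ with sum at most $d_{i(v)k}$ in block $k$. Homogenization identifies $\Delta_{\bj}$ with a face of $\Delta=\Delta_{(N_1,\dots,N_K)}$.

For a full-dimensional simplex $S$ in $\Delta_{\bj}$, let $\beta_v$ be the barycentric coordinates of the origin of $\Delta_{\bj}$. Thus $\sum_v\beta_v=1$ and $\sum_v\beta_vv=0$, where $v$ runs over the vertices of $S$.

\begin{lemma}\label{lem:tri}
There is a height function $\phi$ on the lattice points of $\Delta$ whose lower convex hull induces on every $\Delta_{\bj}$ a unimodular triangulation with the following property:
\begin{quote}
$(*)$ If $\beta_v=0$ for a vertex $v$ of a maximal simplex, then the facet opposite to $v$ lies in a coordinate hyperplane.
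\end{quote}
\end{lemma}

\begin{proof}
We use the chimney construction (see~\cite{HPPS}) with a particular ordering. Start with the simplex with vertices $0,e_1,\dots,e_m$, and add the exponents of $\xi^1_1,\xi^1_2,\dots,\xi^K_{N_K}$ as new coordinates, one at a time. We keep two orders on the lattice points. One is lexicographic: by $i(v)$, and then by the coordinates in order of introduction. The other, $\prec$, is reset to the lexicographic order at the start of each block.

Suppose the new coordinate belongs to block $k$, and let $y(v)$ be the sum of the coordinates of $v$ already present in this block. The new lattice points are $(v,h)$ with $0\le h\le d_{i(v)k}-y(v)$. The new order $\prec$ compares first $i(v)$, then the {\em level} $y(v)+h$, and then $v$ in the old order $\prec$. Call the passage from $(v,h)$ to $(v,h+1)$ a {\em move} at $v$, and rank the moves by the new order of their starting points. Put
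\[
\phi(v,h)=\phi(v)+\varepsilon\cdot(\text{sum of the ranks of the first $h$ moves at }v),
\]
with $\varepsilon>0$ small.

The new subdivision refines the preimage of the old triangulation. Above an old simplex $S$, a lower face with slope $\varepsilon\rho$ in the direction $h$ is reached by making, at each vertex of $S$, all moves of rank less than $\rho$. Hence the maximal simplices above $S$ arise as follows: make the moves at the vertices of $S$ in order, stop at one move, and keep both of its ends. These simplices are unimodular.

On a face $\Delta_{\bj}$, each omitted coordinate is a function of the earlier ones. Adding it changes neither the triangulation of the face nor the lexicographic order. So $\Delta_{\bj}$ is triangulated by the same rule, and it suffices to show that the rule preserves $(*)$. Initially $\beta=(1,0,\dots,0)$, and $(*)$ holds.

Let $S_i$ be the set of vertices of $S$ with index $i$, and give each move at $v$ the weight $\beta_v$. We maintain two more properties, in which an initial sum means a sum over a nonempty initial segment.
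\begin{itemize}
\item[(a)] In both orders, the initial sums of $\beta$ on each $S_i$ are nonnegative. In the lexicographic order, those on $S_0$ are positive.
\item[(b)] The initial sums of the weights of the moves at $S$ are positive.
\end{itemize}
Call the moves at $S$ with a given index and level a {\em round}. A round has one move at each vertex of a $\prec$-initial segment of some $S_i$. So, given (a), it suffices to check (b) within the first nonempty round. At the start of a block this round runs through $S_0$ lexicographically, since $d_{0k}\ge1$, and (b) follows from (a).

Now stop at the move starting from $(v,h)$, with index $i$. Let $\gamma\ge0$ be the total weight of the earlier moves. The new barycentric coordinates are $\beta_v+\gamma$ at $(v,h)$ and $-\gamma$ at $(v,h+1)$, and the others are unchanged. By (b), we have $\beta_v+\gamma>0$, and $\gamma=0$ only for the first move. In that case the facet opposite to $(v,h+1)$ lies in the new coordinate hyperplane. So $(*)$ is preserved. Property (a) is preserved for the lexicographic order, in which the two new vertices are adjacent.

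The order $\prec$ is unchanged on the vertices of index other than $i$. On those of index $i$ it becomes:
\begin{enumerate}
\item $(v,h)$, followed by the vertices whose moves would complete the current round;
\item the vertices that preceded $v$ in $S_i$;
\item $(v,h+1)$, followed by the vertices that take no part in the current round.
\end{enumerate}
Initial sums ending in the first group are initial sums of the old weights of moves, so they are positive. In the second group an old initial sum on $S_i$ is added. Those ending in the third group are old initial sums on $S_i$. This proves (a). If the next coordinate is in the same block, the vertices of index less than $i$ have no moves left. The first round then runs through the first group, which proves (b).
\end{proof}

\subsection{Real critical points from the triangulation}

\begin{proof}[Proof of Proposition~\ref{prop:real}]
Call a maximal simplex of $\Delta_{\bj}$ {\em free} if none of its facets lies in a coordinate hyperplane. We first count the free simplices.

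Let $J$ be a set of coordinates, and let $\Delta_{\bj}^J$ be the face on which they vanish. It has codimension $|J|$. Let $T$ be a maximal simplex of this face, and let $S\supset T$ be a maximal simplex of $\Delta_{\bj}$. The origin lies in the affine hull of $T$, so $\beta_v=0$ for the $|J|$ vertices of $S$ outside $T$. By $(*)$, the simplex $S$ has a facet in each coordinate hyperplane belonging to $J$. Thus $S$ fills $\Delta_{\bj}$ near a relative interior point of $T$, and $S$ is determined by $T$. Conversely, every $S$ with such facets meets $\Delta_{\bj}^J$ in a maximal simplex. By inclusion and exclusion, the number of free simplices is
\begin{equation}\label{eq:newton}
\sum_J(-1)^{|J|}\operatorname{Vol}(\Delta_{\bj}^J),
\end{equation}
where $\operatorname{Vol}$ is the normalized volume. This is Kouchnirenko's Newton number~\cite{Kou}.

The polytope $\Delta_{\bj}$ is a Cayley polytope of products of simplices. Its normalized volume is the sum of their mixed volumes,
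\[
\operatorname{Vol}(\Delta_{\bj})=[H_1^{j_1}\cdots H_K^{j_K}]\prod_{i=0}^m(1-D_i)^{-1}.
\]
The faces $\Delta_{\bj}^J$ are of the same kind. Removing $\mu_i$ deletes the factor $(1-D_i)^{-1}$, and removing a variable of block $k$ inserts a factor $H_k$. Hence \eqref{eq:newton} equals $\kappa(\bj)$.

Now give the monomial with exponent $v\in\Delta$ the coefficient $\delta^{\phi(v)}$, and let $\delta\downarrow0$. Fix a free simplex $S$ of $\Delta_{\bj}$, and write $\zeta$ for the variables of $g^{\bj}$. After the variables and the polynomial are scaled by powers of $\delta$, the polynomial $g^{\bj}$ tends to $g_S=\sum_{v}\zeta^v$, summed over the vertices of $S$.

All $\beta_v$ are nonzero by $(*)$. Since $S$ is unimodular, the equations $\zeta^v=\rho\beta_v$ have a real solution $(\zeta,\rho)$ with nonzero entries. It is a critical point of $g_S$ because $\sum\beta_vv=0$, and the critical value is $\rho$. In logarithmic coordinates the Hessian is $\rho\sum\beta_vvv^{\T}$. If $w$ lies in its kernel, then $(\beta_vv^{\T}w)_v$ is a linear relation among the vertices, hence a multiple of $\beta$. So $v^{\T}w$ is constant on $S$, and $w=0$.

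The critical point therefore persists for small $\delta$. Different simplices give different points, since their scalings differ.
\end{proof}

\subsection{Proofs of the lower bounds}

Take forms $A^k_1,\dots,A^k_{N_k+1}$ on $\C^{n_k}$ from Theorem~\ref{thm:flag}, and forms $g_i$ from Proposition~\ref{prop:real}. For small $\eta>0$, define $f_i$ by substituting
\[
\xi^k=\big(A_1^k(\bx^k),\ \eta A_2^k(\bx^k),\ \dots,\ \eta^{N_k}A^k_{N_k+1}(\bx^k)\big)
\]
into $g_i$. These are real-valued conjugate forms of the required degrees.

Fix $\bj$, and choose in each factor one of the $p_{j_k}(n_k)$ points of Theorem~\ref{thm:flag}. This gives a point $x_*\in X$. Different choices give different points, since $j_k+1$ is the first index $e$ with $A^k_e(x_*)\ne0$.

Near $x_*$, the ratios $A^k_e/A^k_{j_k+1}$ with $e\le j_k$ have independent differentials. Complete them to a coordinate system by further coordinates $y$, and rescale them by
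\[
A^k_e/A^k_{j_k+1}=\eta^{j_k+1-e}\,\hat\xi^k_e .
\]
Put $\rho_i=\prod_k(\eta^{j_k}A^k_{j_k+1})^{d_{ik}}$ and $\hat\mu_i=\mu_i\rho_i/\rho_0$. By homogeneity, as $\eta\to0$,
\[
\eta^{-\sum_kj_kd_{0k}}\Big(f_0+\sum_i\mu_if_i\Big)\ \longrightarrow\ \psi(y)\,g^{\bj}(\hat\mu,\hat\xi),
\]
uniformly on compact sets and with all derivatives. Here $\psi$ is the restriction of $\prod_k(A^k_{j_k+1})^{d_{0k}}$ to the set where all the ratios vanish.

By Theorem~\ref{thm:flag}, the function $\psi$ has a nondegenerate critical point at $x_*$ with nonzero value. By Proposition~\ref{prop:real}, the product $\psi\,g^{\bj}$ has at least $\kappa(\bj)$ nondegenerate critical points above it. So $(P)$ has at least $\kappa(\bj)$ nondegenerate KKT points tending to $x_*$. Summing over all choices and using Lemma~\ref{lem:numbers}(i), we obtain $\CM$ points. This proves Theorem~\ref{thm:kkt}.

For $K=1$ and $m=0$, we have found a form $f$ with $M(n,d)$ nondegenerate critical points on $\CP^{n-1}$. Choose a Hermitian quadratic form $A$ with distinct values at these points. For $f+\varepsilon A(\bx)\|\bx\|^{2d-2}$, the derivatives of the critical values at $\varepsilon=0$ are these values of $A$. So the critical values are distinct for small $\varepsilon\ne0$, and they stay distinct under further small perturbations. This proves Theorem~\ref{thm:eig}.

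\section{Applications}\label{sec:app}

\subsection{Rank-one approximation and sums of squares}

The stationary points of the rank-one approximation problem
\[
\min_{\lambda\in\R,\ \|\bx\|=1}\ \|\F-\lambda\,\bx^{\otimes d}\otimes\ov\bx^{\otimes d}\|^2
\]
with $\lambda\neq0$ are the C-eigenpairs with $\lambda\neq0$; see~\cite{FJL} for this model. Adding $\gamma\|\bx\|^{2d}$ to the form shifts all C-eigenvalues by $\gamma$. For large $\gamma$ they are positive, and the form is a sum of squared moduli of complex forms. This is the class for which a Banach type theorem is proved in~\cite[Section~5]{JLZ}. Hence $M(n,d)$ different stationary approximations already occur within that class. For fixed $d\ge2$, formula \eqref{eq:gen} gives
\[
M(n,d)\sim\big(1-(2d-1)^{-2}\big)^{-3/2}\,\frac{(2d-1)^{2n-2}}{\sqrt{\pi n}}\qquad(n\to\infty).
\]

\subsection{Complex quadratic optimization}

Consider a Hermitian quadratic form on the unit sphere of $\C^n$, under $j$ Hermitian quadratic equality constraints. By Theorem~\ref{thm:kkt} and Lemma~\ref{lem:numbers}, the maximum number of nondegenerate KKT points, up to phase, is
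\[
p_j(n)=\sum_{r=0}^{n-1}\sum_{i=0}^r\binom ri^2\binom{2r-2i}{j-2i}.
\]
In particular, it is $n(n-1)$ for one constraint and $n(n-1)^2$ for two.

\subsection{Separability eigenvalues}

Let $O$ be a Hermitian operator on $\C^{n_1}\otimes\dots\otimes\C^{n_K}$, that is, a Hermitian tensor in the sense of~\cite{NY}. The critical values of its expectation on product states are its separability eigenvalues, which are used to construct entanglement witnesses~\cite{SV}. This is the model $(P)$ with $m=0$ and all $d_{0k}=1$.

For $m=0$ we have $\kappa(\bj)=[H_1^{j_1}\cdots H_K^{j_K}]\prod_k(D_0-H_k)^{j_k}$. For two parties this equals $\delta_{j_1j_2}$. So the maximum number of nondegenerate stationary product states of a bipartite observable is
\[
\sum_jp_j(n_1)\,p_j(n_2).
\]
It equals $12$ for two qubits, $42$ for a qubit and a qutrit, and $369$ for two qutrits.

\section{Conclusion}\label{sec:con}

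We have determined the maximum number of C-eigenvalues of a CPS tensor, and of nondegenerate KKT points of $(P)$. In every dimension and degree there is an open set of instances for which treating $\ov\bx$ as an independent unknown creates no extra solutions. Table~\ref{table} collects the counts.

\begin{table}[h]
\centering
\begin{tabular}{|l l l|}
\hline
Problem & Maximum & Result\\ \hline
C-eigenvalues of a CPS tensor & $M(n,d)$ & Theorem~\ref{thm:eig}\\
Quadratic model with $j$ constraints & $p_j(n)$ & Theorems~\ref{thm:kkt} and~\ref{thm:flag}\\
General model $(P)$ & $\sum_{\bj}\kappa(\bj)\prod_kp_{j_k}(n_k)$ & Theorem~\ref{thm:kkt}\\ \hline
\end{tabular}
\caption{The sharp counts}\label{table}
\end{table}

The Q-eigenvalues of a complex symmetric tensor of order $d$, also discussed in~\cite{JLZ}, behave differently and are not covered by our results. For a generic tensor with $n=2$ and $d\ge3$, the theorem of~\cite{KN} allows at most $5d-10$ eigenvectors up to phase. This is below the complex count $(d-1)^2+1$ when $d\ge5$. It would be interesting to find their exact maximum in higher dimensions.

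\begin{thebibliography}{99}

\bibitem{ASS} H. Abo, A. Seigal, and B. Sturmfels, {\em Eigenconfigurations of Tensors}, Contemp. Math., 685, 1--25, 2017.

\bibitem{CS} D. Cartwright and B. Sturmfels, {\em The Number of Eigenvalues of a Tensor}, Linear Algebra Appl., 438, 942--952, 2013.

\bibitem{CHKS} F. Catanese, S. Ho\c{s}ten, A. Khetan, and B. Sturmfels, {\em The Maximum Likelihood Degree}, Amer. J. Math., 128, 671--697, 2006.

\bibitem{FO} S. Friedland and G. Ottaviani, {\em The Number of Singular Vector Tuples and Uniqueness of Best Rank-One Approximation of Tensors}, Found. Comput. Math., 14, 1209--1242, 2014.

\bibitem{FJL} T. Fu, B. Jiang, and Z. Li, {\em On Decompositions and Approximations of Conjugate Partial-Symmetric Complex Tensors}, arXiv:1802.09013, 2018.

\bibitem{Ful} W. Fulton, {\em Intersection Theory}, 2nd edition, Springer, Berlin, 1998.

\bibitem{HPPS} C. Haase, A. Paffenholz, L. C. Piechnik, and F. Santos, {\em Existence of Unimodular Triangulations: Positive Results}, Mem. Amer. Math. Soc., 270, 2021.

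\bibitem{JLZ} B. Jiang, Z. Li, and S. Zhang, {\em Characterizing Real-Valued Multivariate Complex Polynomials and Their Symmetric Tensor Representations}, SIAM J. Matrix Anal. Appl., 37, 381--408, 2016; arXiv:1501.01058.

\bibitem{KN} D. Khavinson and G. Neumann, {\em On the Number of Zeros of Certain Rational Harmonic Functions}, Proc. Amer. Math. Soc., 134, 1077--1085, 2006.

\bibitem{Kou} A. G. Kouchnirenko, {\em Poly\`edres de Newton et nombres de Milnor}, Invent. Math., 32, 1--31, 1976.

\bibitem{Koz} K. Kozhasov, {\em On Fully Real Eigenconfigurations of Tensors}, SIAM J. Appl. Algebra Geom., 2, 339--347, 2018.

\bibitem{NR} J. Nie and K. Ranestad, {\em Algebraic Degree of Polynomial Optimization}, SIAM J. Optim., 20, 485--502, 2009.

\bibitem{NY} J. Nie and Z. Yang, {\em Hermitian Tensor Decompositions}, arXiv:1912.07175, 2019.

\bibitem{SSW} F. Salizzoni, L. Sodomaco, and J. Weigert, {\em Nonlinear Rayleigh Quotient Optimization}, arXiv:2510.17760, 2025.

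\bibitem{Shu} E. Shustin, {\em Critical Points of Real Polynomials, Subdivisions of Newton Polyhedra and Topology of Real Algebraic Hypersurfaces}, Amer. Math. Soc. Transl. Ser. 2, 173, 203--223, 1996.

\bibitem{Sot} F. Sottile, {\em The Special Schubert Calculus Is Real}, Electron. Res. Announc. Amer. Math. Soc., 5, 35--39, 1999.

\bibitem{SV} J. Sperling and W. Vogel, {\em Multipartite Entanglement Witnesses}, Phys. Rev. Lett., 111, 110503, 2013.

\bibitem{Stu} B. Sturmfels, {\em On the Number of Real Roots of a Sparse Polynomial System}, Fields Inst. Commun., 3, 137--143, 1994.

\end{thebibliography}
\end{document}
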